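# Limit Theorems for Discrete Schrödinger Bridges via a Single Transposition

Claude

*Autonomous unpublished manuscript*

## Abstract

We give short proofs of the consistency and the first order chaos decomposition of the discrete Schrödinger bridge, two results of Harchaoui, Liu and Pal. The bridge is unchanged when two observations from one sample trade places. Together with Bessel's inequality, this symmetry forces the remainder of the chaos decomposition to be negligible, so its variance never has to be computed. The argument removes an integrability assumption on the test function. We also show by an example that consistency for every integrable test function requires some condition on the density of the bridge.

## 1 Introduction

Schrödinger [17] asked how a cloud of independent diffusing particles is most likely to have moved, given its observed initial and final configurations. For an infinite cloud, Föllmer [5] expressed the answer through an entropy minimization problem, whose solution is called the Schrödinger bridge. For $n$ particles the answer is a Gibbs average over the $n!$ ways of matching initial with final positions. This average appears in [14] and is called the discrete Schrödinger bridge.

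Harchaoui, Liu and Pal [7, 8] proved that the discrete bridge between two i.i.d. samples converges to the bridge in continuum, and that its integrals are asymptotically linear in the two empirical distributions. They pass to a model with paired observations and return to independent samples by contiguity. The remainder of the linear approximation is a ratio whose numerator is a U-statistic of order $n$. They control it by developing a Hoeffding decomposition of that statistic and bounding its variance.

Two other lines of work are close. The likelihood ratio between the paired and independent models is the subject of the broken sample problem [1, 11]. Gibbs permutations on deterministic grids are treated in [4, 12], through large deviations and the asymptotics of partition functions.

In this work, we keep the change of measure from [7] and replace the analysis of the remainder. We condition the remainder on just two pairs of observations. By swap symmetry, its rescaled one-pair projection can only have weak limits of the form $u(x)-v(y)$, and the residual test function is orthogonal to all of these. We also prove the contiguity in full, from the ordinary central limit theorem. The remaining tools are textbook facts: the law of large numbers, the singular value decomposition and weak compactness.

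The Appendix compares our hypotheses with those of [7]. All the asymptotic results there are recovered under the same or weaker assumptions, with one necessary correction. Consistency for *every* integrable test function is printed in [7] before the density of the bridge is assumed square integrable, and in that generality it is false. We prove it with this assumption. We prove weak convergence and convergence of the transport cost without it.

## 2 Background

**The bridge in continuum.** Fix probability densities $\rho_0,\rho_1$ on $\mathbb R^d$, a continuous cost $c\ge 0$ and $\epsilon>0$. The Schrödinger bridge $\mu$ minimizes $\int c\,d\nu+\epsilon\int\nu\log\nu$ over the set $\Pi(\rho_0,\rho_1)$ of couplings. As in [7], our starting point is its representation [3, 16] by measurable real-valued potentials $a$ and $b$:

$$
\mu=\xi\cdot(\rho_0\otimes\rho_1)\in\Pi(\rho_0,\rho_1),\qquad \xi(x,y)=e^{-[c(x,y)-a(x)-b(y)]/\epsilon}. \tag{1}
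$$

We assume (1) throughout and use no other property of $\mu$. We write $\nu[F]$ for the integral of $F$ under $\nu$, and $\mathbf L^2_0(\nu)$ for the centered functions in $\mathbf L^2(\nu)$.

Since $\xi>0$, the measures $\mu$ and $\rho_0\otimes\rho_1$ have the same null sets. Hence the swap

$$
S\big((x,y),(x',y')\big):=\big((x,y'),(x',y)\big)
$$

preserves the null sets of $\mu\otimes\mu$.

**Singular values of the bridge.** Let $\mathcal Af(y):=\mu[f(X)\mid Y=y]$, with adjoint $\mathcal A^*g(x)=\mu[g(Y)\mid X=x]$. These are contractions between $\mathbf L^2(\rho_0)$ and $\mathbf L^2(\rho_1)$ that fix constants and have kernel $\xi$. If $\xi\in\mathbf L^2(\rho_0\otimes\rho_1)$, they are Hilbert–Schmidt, and so

$$
\xi(x,y)=\sum_{k\ge0}s_k\alpha_k(x)\beta_k(y)\quad\text{in }\mathbf L^2(\rho_0\otimes\rho_1). \tag{2}
$$

Here $\{\alpha_k\}$ and $\{\beta_k\}$ are orthonormal, $\alpha_0=\beta_0=1$, $1=s_0\ge s_1\ge\dots\ge0$ and $\sum_k s_k^2<\infty$. In particular, $\mu[\alpha_k(X)\beta_l(Y)]=s_k\mathbb 1\{k=l\}$.

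The gap $s_1<1$ is automatic. Otherwise $\alpha_1(x)=\beta_1(y)$ would hold $\mu$-a.e., hence $\rho_0\otimes\rho_1$-a.e., and $\alpha_1$ would be constant.

## 3 Discrete bridges and paired samples

Let $\{X_i\}$ and $\{Y_i\}$ be independent i.i.d. sequences from $\rho_0$ and $\rho_1$. Give each permutation $\sigma\in\mathcal S_n$ a probability $q(\sigma)$ proportional to $\exp\{-\sum_{i=1}^n c(X_i,Y_{\sigma_i})/\epsilon\}$. The discrete Schrödinger bridge is

$$
\hat\mu^n:=\sum_{\sigma\in\mathcal S_n}q(\sigma)\,\frac1n\sum_{i=1}^n\delta_{(X_i,Y_{\sigma_i})}.
$$

Its marginals are the empirical distributions $\hat\rho_0^n$ and $\hat\rho_1^n$. For $\eta\in\mathbf L^1(\mu)$, put $T_n(\eta):=\hat\mu^n[\eta]$ and $\theta(\eta):=\mu[\eta]$.

**Interpretation as a conditional expectation.** The pairs $Z_i:=(X_i,Y_i)$, $i\le n$, have joint law $P:=(\rho_0\otimes\rho_1)^n$. We also consider them under $Q:=\mu^n$, suppressing $n$ in both symbols. Let $\mathcal F_n$ be the $\sigma$-algebra of events invariant under separate permutations of the $X_i$ and of the $Y_i$. Set

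$$
\xi^\otimes(X,Y_\sigma):=\prod_{i=1}^n\xi(X_i,Y_{\sigma_i}),\qquad D_n:=\frac1{n!}\sum_{\sigma\in\mathcal S_n}\xi^\otimes(X,Y_\sigma).
$$

Both $D_n$ and $T_n(\eta)$ are $\mathcal F_n$-measurable. The following observation is from [7, 8].

**Lemma 1.** *On $\mathcal F_n$ we have $dQ/dP=D_n$. Moreover, for $\eta\in\mathbf L^1(\mu)$,*

$$
T_n(\eta)=Q\Big[\frac1n\sum_{i=1}^n\eta(Z_i)\,\Big|\,\mathcal F_n\Big].
$$

*Proof.* The potentials contribute the same factor to every permutation, so $q(\sigma)=\xi^\otimes(X,Y_\sigma)/(n!\,D_n)$. Let $F$ be bounded and $\mathcal F_n$-measurable. Since $P$ and $F$ are invariant under permutations of the $Y_i$, for every $\sigma$ we have

$$
Q\Big[F\,\frac1n\sum_i\eta(Z_i)\Big]=P\Big[F\,\xi^\otimes(X,Y_\sigma)\,\frac1n\sum_i\eta(X_i,Y_{\sigma_i})\Big].
$$

The average of the right side over $\sigma$ is $P[FD_nT_n(\eta)]$. Taking $\eta=1$ gives the first claim. The average therefore equals $Q[FT_n(\eta)]$, which gives the second. □

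**Connection to broken samples.** The next lemma carries convergence in probability from $Q$ to $P$. Its use in this problem is due to [7, 8]. Our proof matches second moments, as in the small subgraph conditioning method [10, 15]. The bound in Step 1 is due to Bai and Hsing [1], who derived it from the cycle index of $\mathcal S_n$. The statistics in Step 2 are those used by Jiao, Wu and Xu [11] to approximate the likelihood ratio test.

**Lemma 2** (Contiguity)**.** *Suppose that $\xi\in\mathbf L^2(\rho_0\otimes\rho_1)$. If $E_n\in\mathcal F_n$ and $Q(E_n)\to0$, then $P(E_n)\to0$.*

*Proof.* Let $M_K:=\prod_{k=1}^K(1-s_k^2)^{-1}$ and $M:=\lim_K M_K<\infty$.

*Step 1.* Bound the second moment of $D_n$. For $\mathbf k\in\{0,1,\dots\}^n$, write $s_{\mathbf k}=\prod_i s_{k_i}$, $\alpha_{\mathbf k}=\prod_i\alpha_{k_i}(X_i)$ and $\beta_{\mathbf k}=\prod_i\beta_{k_i}(Y_i)$. By (2), $\xi^\otimes(X,Y)=\sum_{\mathbf k}s_{\mathbf k}\alpha_{\mathbf k}\beta_{\mathbf k}$ in $\mathbf L^2(P)$.

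Averaging over permutations of the $Y_i$ replaces $\beta_{\mathbf k}$ by its mean over the $N_{\mathbf k}$ distinct rearrangements of $\mathbf k$. This mean has squared norm $1/N_{\mathbf k}$. As the $\alpha_{\mathbf k}$ are orthonormal,

$$
P[D_n^2]=\sum_{\mathbf k}\frac{s_{\mathbf k}^2}{N_{\mathbf k}}=\sum_{k_1\le\dots\le k_n}s_{\mathbf k}^2\le\prod_{k\ge1}\sum_{j\ge0}s_k^{2j}=M. \tag{3}
$$

*Step 2.* Approximate $D_n$ by a Gaussian likelihood ratio. Fix $K$ and consider the $\mathcal F_n$-measurable vector

$$
V_n:=n^{-1/2}\sum_{i=1}^n\big(\alpha_k(X_i),\beta_k(Y_i)\big)_{1\le k\le K}.
$$

By the central limit theorem, its law under $P$ tends to the standard Gaussian measure $\gamma$ on $\mathbb R^{2K}$. Under $Q$ the limit consists of independent pairs of standard normals with correlations $s_1,\dots,s_K$. The density of this limit with respect to $\gamma$ is

$$
\ell(u,v)=\prod_{k=1}^K\frac1{\sqrt{1-s_k^2}}\exp\Big\{\frac{2s_ku_kv_k-s_k^2(u_k^2+v_k^2)}{2(1-s_k^2)}\Big\},
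$$

and a Gaussian integral gives $\gamma[\ell^2]=M_K$. For $R>1$ the function $\ell_R:=\min(\ell,R)$ is bounded and continuous. By Lemma 1, $P[D_n\ell_R(V_n)]=Q[\ell_R(V_n)]\to\gamma[\ell\,\ell_R]$. Expanding the square and using (3), we get

$$
\limsup_n P\big[(D_n-\ell_R(V_n))^2\big]\le M-2\gamma[\ell\,\ell_R]+\gamma[\ell_R^2]\le M-\gamma[\ell_R^2]. \tag{4}
$$

*Step 3.* Use that $\ell$ is rarely small. Since $\gamma[(\log\ell)^+]\le\gamma[\ell]=1$, the formula for $\ell$ gives

$$
\gamma[(\log\ell)^-]\le1-\gamma[\log\ell]\le1+\sum_{k=1}^K\frac{s_k^2}{1-s_k^2}\le M.
$$

Thus $\gamma(\ell\le\delta)\le M/\log(1/\delta)$ for $0<\delta<1$, whatever the value of $K$. Splitting $E_n$ according to whether $\ell(V_n)\le\delta$,

$$
P(E_n)\le P\big(\ell(V_n)\le\delta\big)+\delta^{-1}\Big(Q(E_n)+P\big[|D_n-\ell_R(V_n)|\big]\Big).
$$

The set $\{\ell\le\delta\}$ is closed, so the portmanteau theorem and (4) yield

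$$
\limsup_nP(E_n)\le\frac M{\log(1/\delta)}+\delta^{-1}\sqrt{M-\gamma[\ell_R^2]}.
$$

Let $R\to\infty$, then $K\to\infty$, and finally $\delta\to0$. □

## 4 Asymptotic properties

Both theorems in this section concern the original model of two independent samples, and neither proof depends on the other. We begin with consistency.

**Theorem 1** (Consistency)**.**

1. *If $\xi\in\mathbf L^2(\rho_0\otimes\rho_1)$, then $T_n(\eta)\to\theta(\eta)$ in probability for every $\eta\in\mathbf L^1(\mu)$.*
2. *Without this condition on $\xi$, $\hat\mu^n\to\mu$ weakly, almost surely. If $\rho_0$ and $\rho_1$ have finite $p$-th moments, then also $T_n(\eta)\to\theta(\eta)$ almost surely for every continuous $\eta$ with $|\eta(x,y)|\le C(1+|x|^p+|y|^p)$.*

*Proof.* By Lemma 1, Jensen's inequality and the law of large numbers in $\mathbf L^1$,

$$
Q\big[|T_n(\eta)-\theta(\eta)|\big]\le Q\Big[\Big|\frac1n\sum_i\eta(Z_i)-\theta(\eta)\Big|\Big]\to0.
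$$

Lemma 2 now gives part 1.

For part 2 we identify the limit by its symmetry under $S$. This is the two-point case of the cyclical invariance of [2, 6]; transpositions are used in a related way in [12]. Fix a realization of the data for which $\hat\rho_0^n\to\rho_0$ and $\hat\rho_1^n\to\rho_1$ weakly. Almost every realization has this property.

Draw $\sigma$ from $q$, and let $\mathbb E$ denote expectation over $\sigma$ alone. Let $L_n$ be the empirical distribution of the points $z_i:=(X_i,Y_{\sigma_i})$, so that $\hat\mu^n=\mathbb E L_n$. The possible values of the $L_n$ form a tight family, because their marginals converge. Every subsequence therefore has a further subsequence along which $L_n$ converges in distribution to a random $\nu\in\Pi(\rho_0,\rho_1)$. For the weak convergence it suffices to show that $\nu=\mu$ almost surely.

*Step 1.* Show that $m:=e^{c/\epsilon}\nu$ is a product measure. For $F\in C_c(\mathbb R^{4d})$, define the bounded continuous function

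$$
\chi(z,z'):=(F-F\circ S)(z,z')\,e^{[c(z)+c(z')]/\epsilon}.
$$

If $i,j,k,l$ are distinct, exchanging $\sigma_i$ and $\sigma_j$ reverses the sign of $q(\sigma)\chi(z_i,z_j)$ and leaves $\chi(z_k,z_l)$ unchanged. Hence $\mathbb E[\chi(z_i,z_j)\chi(z_k,z_l)]=0$. At most $6n^3$ quadruples have a repeated index, so

$$
\mathbb E\big[\big((L_n\otimes L_n)[\chi]\big)^2\big]\le6\|\chi\|_\infty^2/n.
$$

In the limit, $(m\otimes m)[F-F\circ S]=(\nu\otimes\nu)[\chi]=0$ almost surely. Let $F$ range over a countable family that determines Radon measures. Then, almost surely, $m\otimes m$ is $S$-invariant. For a ball $O$ with $0<m(O\times O)<\infty$ and Borel sets $A,B$, this gives

$$
m(A\times B)\,m(O\times O)=m(A\times O)\,m(O\times B).
$$

Thus $m=m_0\otimes m_1$ for Radon measures $m_0$ and $m_1$.

*Step 2.* Identify $\nu$. Since $\nu$ and $m$ have the same null sets, $m_0$ is equivalent to $\rho_0$ and $m_1$ to $\rho_1$. By (1), $d\nu/d\mu=e^{u(x)-v(y)}$ for some measurable real-valued $u$ and $v$. The marginals of $\nu$ and $\mu$ agree, so

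$$
\int\big[\arctan u(x)-\arctan v(y)\big]\big[e^{u(x)-v(y)}-1\big]\,d\mu=0.
$$

The integrand is positive wherever $u(x)\ne v(y)$ and zero elsewhere. Hence $\nu=\mu$.

Finally, let $G:=C(1+|x|^p+|y|^p)$. The strong law of large numbers gives $\hat\mu^n[G]\to\mu[G]$ almost surely. The functions $G\pm\eta$ are nonnegative and continuous, so $\liminf_n\hat\mu^n[G\pm\eta]\ge\mu[G\pm\eta]$. These two inequalities give $T_n(\eta)\to\theta(\eta)$. □

We turn to the fluctuations. For $\eta\in\mathbf L^2(\mu)$, write $\theta=\theta(\eta)$ and define

$$
\kappa_{1,0}(x):=\mu[\eta-\theta\mid X=x],\qquad\kappa_{0,1}(y):=\mu[\eta-\theta\mid Y=y].
$$

When $\xi$ is square integrable, $\mathcal A$ and $\mathcal A^*$ have norm $s_1<1$ on centered functions. Following [7], we may then define $f\in\mathbf L_0^2(\rho_0)$ and $g\in\mathbf L_0^2(\rho_1)$ by

$$
f:=(I-\mathcal A^*\mathcal A)^{-1}(\kappa_{1,0}-\mathcal A^*\kappa_{0,1}),\qquad g:=(I-\mathcal A\mathcal A^*)^{-1}(\kappa_{0,1}-\mathcal A\kappa_{1,0}). \tag{5}
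$$

**Theorem 2** (First order chaos decomposition)**.** *If $\xi\in\mathbf L^2(\rho_0\otimes\rho_1)$ and $\eta\in\mathbf L^2(\mu)$, then*

$$
T_n(\eta)-\theta=\frac1n\sum_{i=1}^n[f(X_i)+g(Y_i)]+o_p(n^{-1/2}). \tag{6}
$$

*Consequently, $\sqrt n\,(T_n(\eta)-\theta)\to_d\mathcal N\big(0,\rho_0[f^2]+\rho_1[g^2]\big)$.*

*Proof.* The second claim follows from (6) and the central limit theorem.

To prove (6), put $h(x,y):=\eta(x,y)-\theta-f(x)-g(y)$. From (5) and the identity $\mathcal A^*(I-\mathcal A\mathcal A^*)^{-1}=(I-\mathcal A^*\mathcal A)^{-1}\mathcal A^*$ we get $f+\mathcal A^*g=\kappa_{1,0}$. Likewise $g+\mathcal Af=\kappa_{0,1}$. In other words,

$$
\mu[h\mid X]=\mu[h\mid Y]=0. \tag{7}
$$

The marginals of $\hat\mu^n$ are the empirical distributions, so the remainder in (6) is $T_n(h)$. By Lemma 1,

$$
W_n:=nT_n(h)=Q\Big[\sum_ih(Z_i)\,\Big|\,\mathcal F_n\Big].
$$

By Lemma 2 it suffices to show that $Q[W_n^2]=o(n)$. Below, norms and inner products are those of $\mathbf L^2(\mu)$ or $\mathbf L^2(\mu\otimes\mu)$.

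*Step 1.* Condition on one pair and on two pairs. Under $Q$, the variable $W_n$ is a centered symmetric function of the i.i.d. pairs $Z_i$. Its first two Hoeffding projections [9] are

$$
\phi_n(Z_i):=Q[W_n\mid Z_i],\qquad\psi_n(Z_i,Z_j):=Q[W_n\mid Z_i,Z_j]-\phi_n(Z_i)-\phi_n(Z_j),\quad i<j.
$$

The functions $\phi_n$ and $\psi_n$ integrate to zero in each pair, so all these variables are orthogonal. The inner product of each with $W_n$ equals its squared norm. Bessel's and Jensen's inequalities give

$$
n\|\phi_n\|^2+\binom n2\|\psi_n\|^2\le Q[W_n^2]\le n\|h\|^2.
$$

Hence $\|\phi_n\|\le\|h\|$ and $\|\psi_n\|\to0$. Since $W_n$ is an orthogonal projection of $\sum_ih(Z_i)$, we also have

$$
Q[W_n^2]=Q\Big[W_n\sum_ih(Z_i)\Big]=n\langle h,\phi_n\rangle.
$$

By weak compactness, it remains to show that $\langle h,\phi\rangle=0$ for every weak subsequential limit $\phi$ of $\phi_n$.

*Step 2.* Swap two observations. The function $W_n$ is unchanged when $Y_1$ and $Y_2$ are exchanged. Integrating out $Z_3,\dots,Z_n$ shows that

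$$
\phi_n(z)+\phi_n(z')+\psi_n(z,z')
$$

is $S$-invariant. The a.e. $S$-invariant functions form a closed subspace of $\mathbf L^2(\mu\otimes\mu)$, because $S$ preserves null sets and a norm convergent sequence has an a.e. convergent subsequence. A closed subspace is weakly closed, so $\phi(z)+\phi(z')$ is $S$-invariant too:

$$
\phi(x,y)+\phi(x',y')=\phi(x,y')+\phi(x',y)\qquad(\rho_0\otimes\rho_1)^2\text{-a.e.}
$$

By Fubini's theorem we can fix $(x',y')$ so that this holds for almost every $(x,y)$. Thus $\phi(x,y)=u(x)-v(y)$ a.e. for some measurable real-valued $u$ and $v$.

Let $u_R$ and $v_R$ be $u$ and $v$ clipped to $[-R,R]$, a standard device in optimal transport (see, e.g., [13]). Then $|u_R(x)-v_R(y)|\le|\phi(x,y)|$. Dominated convergence and (7) give

$$
\langle h,\phi\rangle=\lim_{R\to\infty}\int h(x,y)\,[u_R(x)-v_R(y)]\,d\mu=0.\qquad\square
$$

*Remark* 1. Steps 1 and 2 use nothing about $\xi$ except its positivity. This is why the assumption $\eta\xi\in\mathbf L^2(\rho_0\otimes\rho_1)$ of [7] is not needed. As the argument relies on compactness, it gives no rate beyond the $o_p(n^{-1/2})$ in (6).

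## A Appendix

**Comparison of hypotheses.** The comparison below refers to the text of [7]. Its Assumption 1 requires a continuous cost $c\ge0$ that vanishes exactly on the diagonal and is $O(1+|x|^p+|y|^p)$, marginals with finite $p$-th moments, and integrable potentials. Its Assumption 2 adds $\xi,\eta\xi\in\mathbf L^2(\rho_0\otimes\rho_1)$, $\eta\in\mathbf L^2(\mu)$ and $s_1<1$.

- The chaos decomposition of [7] is stated under both assumptions. It follows from our Theorem 2, with the same $f$, $g$ and limiting variance.
- The consistency theorem in the main text of [7] asserts that $T_n(c)\to\theta(c)$ and that $\hat\mu^n\to\mu$ weakly, in probability. Part 2 of our Theorem 1 gives both almost surely, under Assumption 1 alone.
- The appendix of [7] extends consistency to all $\eta\in\mathbf L^1(\mu)$. Part 1 of our Theorem 1 gives this when $\xi$ is square integrable. The following example shows that Assumption 1 alone is not enough.

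**A counterexample.** Take $d=1$, $\epsilon=1$, $c(x,y)=(x-y)^2$ and $w(x)=(1+x^2)^{-1}$. With $\lambda$ a normalizing constant, let

$$
\mu(x,y):=\lambda\,w(x)w(y)e^{-(x-y)^2},
$$

and let $\rho_0=\rho_1=\rho$ be its marginal. The ratio $w(y)/w(x)$ and its reciprocal are at most $2(1+(x-y)^2)$, so $\rho$ is bounded above and below by positive multiples of $w^2$. Hence $\rho$ has a finite second moment, and the potentials $a=b=\log(\sqrt\lambda\,w/\rho)$ are integrable.

On $\Pi(\rho,\rho)$, the objective $\int c\,d\nu+\int\nu\log\nu$ differs by a constant from the relative entropy of $\nu$ with respect to $\mu$. So $\mu$ is the Schrödinger bridge, and Assumption 1 holds with $p=2$. The function $\eta(x,y):=e^{(x-y)^2}$ belongs to $\mathbf L^1(\mu)$.

Let $\Delta_n:=|\max_{i\le n}X_i-\max_{i\le n}Y_i|$. In every matching, the largest of the $2n$ observations is at distance at least $\Delta_n$ from its partner. Therefore

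$$
T_n(\eta)\ge e^{\Delta_n^2}/n.
$$

The tail $t(x):=\int_x^\infty\rho$ satisfies $\rho\le Ct^{4/3}$. The density of $\max_{i\le n}X_i$ is thus at most $Cn\,t^{4/3}(1-t)^{n-1}$, which is $O(n^{-1/3})$ uniformly in $x$. Since the two samples are independent, $P(\Delta_n\le\log n)=O(n^{-1/3}\log n)$. Hence $T_n(\eta)\to\infty$ in probability, although $\theta(\eta)<\infty$.
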